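# Exact Kernel Hashing: Undecidability on the Line and in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which kernels can be replaced by hash bits with no bias. For real-valued random features, the theorems of Bochner and Schoenberg settle the corresponding question. We prove that no checkable criterion exists for bits. It is undecidable whether a positive definite, compactly supported, piecewise cubic kernel on the real line is the correlation of a random bit. This remains true if the hash may use any number of buckets and its collision probability may be rescaled. The classical realizability problem for covariances of two-valued stationary processes therefore has no algorithmic solution. We then prove a rigidity theorem: a radial metric that is linear to infinite order at the origin embeds in $\ell_1$ only through one-dimensional projections. This carries the undecidability to radial kernels in every fixed dimension and in Hilbert space.

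## 1. Introduction

A kernel machine becomes a linear machine over bits once its kernel is written as

$$\kappa(x,y)=\mathbb E\,h(x)h(y),\qquad h:\mathcal X\to\{-1,1\}\text{ random}.\tag{1}$$

The Hash-SVM of Mu, Hua, Fan and Chang [27] rests on this idea. Its hash satisfies (1) only approximately, so a bias remains however many bits are stored. Its authors point to MinHash as an exact scheme and leave open the existence of exact schemes for general kernels.

Some kernels have none. Equation (1) forces $1-\kappa$ to obey the triangle inequality [5], which rules out the Gaussian kernel. The real question is which kernels do have one. It is natural to start with shift-invariant and radial kernels, where positive definiteness is completely understood. Our contributions are the following.

**Undecidability on the Line:** From an instance of Post's correspondence problem we compute a positive definite kernel $\kappa(x-y)$ on $\mathbb R$. It has compact support and finitely many cubic pieces, with rational knots and coefficients. If the instance has no solution, $\kappa$ satisfies (1). If it has one, $1-\kappa$ does not even embed in $\ell_1$, so $\kappa$ is not an affine function of any collision probability. In both cases every $k$ points can be hashed exactly, where $k$ is any number chosen in advance (Theorem 4.1).

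**Rigidity of Radial Hashing:** Among functions $F$ that are linear to infinite order at $0$, we characterize those for which $F(\|x-y\|)$ embeds in $\ell_1$. They are exactly the averages of one-dimensional $\ell_1$ metrics over a random projection (Theorem 5.1). It follows that exact hashing of radial kernels is undecidable in each dimension and in Hilbert space (Theorem 5.2). The Hilbert space case describes the collision laws, as functions of feature-space distance, that are available for all kernels at once.

Section 2 reviews earlier work. Section 3 gives the construction and Section 4 analyzes it. Section 5 treats radial kernels, and Section 6 discusses the limits of the results.

## 2. Related Work

The problem has been studied in two mostly separate communities. We review both and then credit the tools we use.

**Exact Locality-Sensitive Hashing:** Exact schemes are known for Jaccard similarity [4], angular similarity [5], the Laplacian kernel [29] and $p$-exponential kernels [15]. Charikar [5] showed that embeddability in $\ell_1$ is necessary. Chierichetti and Kumar [7] determined the transformations that preserve hashability. For a finite similarity matrix, the problem is NP-hard [1, 8] but can be decided by linear programming.

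**Covariances of Binary Processes:** McMillan [25] and Shepp [30] asked which functions are covariances of $\pm1$-valued processes. The same question is the realizability problem of geostatistics and materials science [13, 23, 31]. McMillan's criterion consists of infinitely many inequalities, ranging over all finite point sets. Matheron [23] conjectured that a simpler family suffices, and Lachièze-Rey [21] disproved this. Recent accounts are [10, 11].

The closest undecidability results that we know concern translation-invariant measures on $\mathbb Z^2$ over large alphabets, with a prescribed local support or energy [14, 32]. They come from tilings, and their one-dimensional analogues are decidable. Our problem is one-dimensional and binary, and only pair correlations are given. These must be specified at every distance, so the reduction has to compute them without knowing how the encoded computation behaves.

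**Tools:** We overcome that obstacle by secret sharing, in the manner of private circuits [18]. Broadbent and Grilo [3] used local simulatability for the same purpose in a finite quantum marginal problem. Storing a stack in a real number is standard [26]. Our parity checks are Tseitin systems, and their positivity argument follows Grigoriev [16]. Formula (6) below is classical in the theory of axis crossings [24].

Random projection is the turning bands method [22] and the basis of the hash in [9]. Cheeger and Kleiner [6] used tight triangle inequalities to force cuts to be half-spaces. Kirste and Porod [20] related the expansion of a covariance at $0$ to the curvature of a smooth interface.

## 3. The Proposed Construction

Section 3.1 fixes the meaning of exact hashing. Section 3.2 turns a correspondence problem into a computable family of pairwise distributions. Section 3.3 turns that family into a kernel.

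**Notations:** A kernel is a symmetric function with $\kappa(x,x)=1$. A pseudometric *is $\ell_1$* if each finite restriction embeds isometrically in $\ell_1$, or equivalently is a nonnegative combination of cut metrics. A *rational spline* is a continuous, even, compactly supported function $\kappa$ with $\kappa(0)=1$, consisting of finitely many polynomial pieces with rational knots and coefficients. We identify it with the kernel $\kappa(x-y)$. We write $t_+=\max(t,0)$.

### 3.1. Exact Hashing and $\ell_1$ Metrics

Consider three properties of a kernel on $\mathcal X$.

- **(H)** It is *hashable*, meaning that (1) holds.
- **(C)** Some random partition of $\mathcal X$ puts $x$ and $y$ in the same bucket with probability $(1+\kappa(x,y))/2$.
- **(L)** $1-\kappa$ is $\ell_1$.

**Lemma 3.1.** *(H) implies (C), and (C) implies (L). For each property, the rational splines that fail it are recursively enumerable.*

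*Proof.* A bit is a partition into two buckets. The non-collision indicator of a partition is half the $\ell_1$ distance between bucket indicator vectors. This gives the implications.

By compactness of the space of random signs or random equivalence relations, each property holds once it holds on all finite subsets. On a finite set it asserts membership in a closed rational polyhedron. By continuity, a spline that fails does so on a finite set of rational points, and linear programming detects this. □

The same argument shows that (L) holds whenever $\kappa=1-c\Pr(h(x)\ne h(y))$ for some $c>0$ and some hash $h$ with arbitrary range. Failure of (L) thus excludes every affine calibration of the Hamming distance.

### 3.2. A Secret-Shared Stack Machine

An instance $\Pi$ of Post's problem is a list $(u_1,v_1),\dots,(u_{b-2},v_{b-2})$ of pairs of nonempty binary words, with $b\ge3$. A solution is a nonempty index sequence with $u_{i_1}\cdots u_{i_t}=v_{i_1}\cdots v_{i_t}$. The existence of a solution is undecidable, and is complete for recursively enumerable sets [28]. Fix $\Pi$ and an integer $k\ge3$.

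**The Machine:** There are two stacks over the digits $\{0,1,2,3\}$, which we also identify with $\mathbb F_2^2$. The digit $2$ serves as a marker $\#$. There are four states: *idle*, *ready*, *writing* and *reading*. At step $n$ the machine receives one of $b$ instructions, coded as $\omega_n\in\{0,\dots,b-1\}$.

- **Start** pushes $\#$ on both stacks. The new state is *ready*.
- **Push $i$** pushes $u_i$ on the first stack and $v_i$ on the second. The new state is *writing* if the old one was *ready* or *writing*, and *idle* otherwise.
- **Pop** removes one symbol from each stack. If the state is *writing* or *reading* and both symbols are $\#$, the machine raises an *alarm*. If the state is *writing* or *reading* and the symbols are equal but not $\#$, the new state is *reading*. In all other cases, including an alarm, it is *idle*.

A solution of $\Pi$ gives an instruction word that raises an alarm from any configuration: start, push the solution, and pop down to the markers. Conversely, an alarm that is preceded by a start exhibits a solution.

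The *record* $e_n\in\mathbb F_2^B$ lists the state before step $n$ and the symbols pushed or popped at that step, padded with zeros to a fixed length $B$. Let $P_\omega(e,e')\in\mathbb F_2$ vanish exactly when $e$ and the state in $e'$ describe a correct step under $\omega$ with no alarm. Here the popped symbols are taken as recorded in $e$. The function $P_\omega$ is a polynomial of degree at most $D=2B$.

Now let $(\omega_n)_{n\in\mathbb Z}$ be independent and uniform. Both stack heights have positive drift. Almost surely, then, every pop matches an earlier push and both stacks are infinite at all times. The state is determined from the last start onward. This defines a stationary run, which is a function of $\omega$.

**Shares:** Let $m=\max(2D+1,k+1)$. Split each pushed symbol, and the state at each step, into $m$ shares in $\mathbb F_2^2$. The shares are uniform subject to having the correct sum, and different splittings are independent. A symbol keeps its shares until it is popped, and padding has zero shares. We call $\alpha\in\{1,\dots,m\}$ a *track*, and obtain $e_n=\sum_\alpha e_n^\alpha$.

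**Registers:** Let $z_n$ be the number with base-$b$ expansion $0.\omega_n\omega_{n+1}\cdots$. Let $x_n^{\alpha,\sigma}\in[0,1]$ have as its base-4 digits the $\alpha$-th shares of stack $\sigma$ before step $n$, read from the top. Then

$$bz_n=\omega_n+z_{n+1},\tag{2}$$

$$4^t x^{\alpha,\sigma}_{n+1}=x^{\alpha,\sigma}_n+\sum_{i=1}^t4^{i-1}a_i\quad\text{or}\quad 4x^{\alpha,\sigma}_n=a+x^{\alpha,\sigma}_{n+1}.\tag{3}$$

The first form of (3) applies when shares $a_1,\dots,a_t$ are pushed in that order, and the second when the share $a$ is popped. These shares are entries of $e_n^\alpha$.

**Parity Checks:** Call each $D$-element set $J$ of tracks a *node*. The number of nodes is $\nu=\binom mD>k$. Every monomial of $P_\omega(\sum e^\alpha,\sum e'^\alpha)$ involves at most $D$ tracks. We can therefore write this polynomial as $\sum_JP_{\omega,J}$, where $P_{\omega,J}$ involves only tracks in $J$.

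At each time $n$, put a bit $y_n(JJ')$ on each edge of the complete graph on the nodes. The check at $(n,J)$ is

$$P_{\omega_n,J}\big((e_n^\alpha,e_{n+1}^\alpha)_{\alpha\in J}\big)=\sum_{J'\ne J}y_n(JJ')\quad\text{in }\mathbb F_2.\tag{4}$$

Each edge occurs in two checks. The sum of all checks at time $n$ is therefore the equation $P_{\omega_n}(e_n,e_{n+1})=0$.

**Views and Local Laws:** The *view* $(n,J)$ has two parts.

- Its finite part consists of $\omega_n$, the shares $e^\alpha_n,e^\alpha_{n+1}$ for $\alpha\in J$, and the time-$n$ edge bits at $J$.
- Its real part consists of $z_n,z_{n+1}$ and the registers $x_n^{\alpha,\sigma},x_{n+1}^{\alpha,\sigma}$ for $\alpha\in J$.

Take a set of views that omits at least one node at each time. Its *local law* is obtained by drawing the run and the shares, and then drawing the edge bits uniformly subject to the checks of those views.

Each imposed check has an edge of its own leading to an omitted node, so the checks can be satisfied even at an alarm. For the same reason, imposing additional checks does not change the law of the edges at the original nodes. Local laws are thus consistent under restriction. They are also invariant under time shifts. In particular, any $k$ views have a local law.

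**Scalar Variables:** For each view and each value $f$ of its finite part that satisfies (4), let $I_f$ be the indicator of that value. Introduce the variable $I_f$, and the variables $I_fx$ and $I_f(1-x)$ for each register $x$ in the view. List all variables of time $n$ as $\xi_n\in[0,1]^N$. Each variable belongs to one view, and every entry of a view is a linear function of its variables.

**Lemma 3.2.**

*(a) If $\Pi$ has no solution, there is a stationary process of all views in which any two have their local law.*

*(b) The local law of a variable, or of the difference of two variables, is a computable finite mixture, with rational weights, of laws of $c_0+c_1U_1+c_2U_2$. Here the $c_i$ are rational and $U_1,U_2$ are independent and uniform on $[0,1]$.*

*(c) Suppose a random sequence $(\xi'_n)_{n\ge0}$ has the local one-dimensional laws, and has the local values of $\mathbb E\,\xi_{n,i}\xi_{n',i'}$ for $|n-n'|\le1$. Then $\Pi$ has no solution.*

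*Proof.* (a) No alarm occurs, so each check follows from the others at the same time. Draw the edge bits uniformly subject to all checks. Omitting any one node leaves this distribution unchanged, so it restricts to the local laws.

(b) Take the two views at times $0$ and $n\ge0$. They involve at most $2D<m$ tracks. Given $\omega$, all shares of symbols and states on these tracks are independent and uniform. Hence $z_0$ and the relevant registers $x_0^{\alpha,\sigma}$ are independent and uniform on $[0,1]$.

The finite parts of both views can now be generated from finitely many leading digits of these numbers and finitely many fresh fair bits. No unshared state or stack content is needed. Condition on those digits and bits. By (2) and (3), each variable is then a computable rational affine function of one initial register. The initial registers remain independent and uniform on rational intervals, which proves the claim.

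(c) Consider the following linear equations in the variables:

- in each view, the $I_f$ sum to $1$;
- the variables standing for $I_fx$ and $I_f(1-x)$ sum to $I_f$;
- equations (2) and (3), with the finite entries prescribed by $f$, hold after multiplication by $I_f$;
- an entry common to two views has the same value in both.

Each equation involves at most two views, at equal or adjacent times, and holds under their local law. Its mean square residual is determined by the given moments. It therefore holds almost surely for $\xi'$.

The one-dimensional laws force all variables into $[0,1]$ and all $I_f$ into $\{0,1\}$. So $\xi'$ encodes consistent views satisfying (2), (3) and (4) for all $n\ge0$ and all nodes.

A register $x$ is the sum of the variables $I_fx$, at most one of which is nonzero. Its law is therefore determined by their laws, and is uniform. In particular all registers are almost surely irrational and have unique expansions.

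By (2), the instructions are the digits of $z_0$. By (3), the digit sequences of the $x_n^{\alpha,\sigma}$ evolve as stacks. Add these sequences digit by digit in $\mathbb F_2^2$ over all tracks. The result is a pair of stacks whose pushed and popped symbols are those in $e_n=\sum_\alpha e_n^\alpha$.

Summing (4) shows that this is a correct run with no alarm. But $z_0$ is uniform, so the run begins with any given instruction word with positive probability. Hence $\Pi$ has no solution. □

### 3.3. Writing the Variables into One Bit

We store the variables in the jump positions of a $\pm1$-valued function. Form a sequence $(\eta_j)_{j\in\mathbb Z}$ by concatenating the blocks $(0,0,\xi_{n,1},\dots,\xi_{n,N})$, with block $n$ starting at $j=(N+2)n$. Set

$$L=2(N+2),\qquad W=5L(L+1)^L+2,\qquad A=(L+1)W,$$

$$\ell_\tau=A+5L(L+1)^\tau\quad(0\le\tau\le L),\qquad M=\ell_L,\qquad\Lambda=\sum_{\tau<L}\ell_\tau.$$

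Define nominal positions by $\bar T_0=0$ and $\bar T_{j+1}-\bar T_j=\ell_{j\bmod L}$. Let $(\beta_l)_{l\in\mathbb Z}$ be independent fair bits. For $j=(lM+c)L+\tau$, with $0\le c<M$ and $0\le\tau<L$, place a jump at

$$T_j=\bar T_j+\eta_j+\beta_l(M-c).\tag{5}$$

If $\beta_l=1$, place an extra jump at $lM\Lambda$. *Frame* $l$, the interval $[lM\Lambda,(l+1)M\Lambda)$, then contains $ML+\beta_l$ jumps. The extra jumps serve to make the kernel compactly supported.

The gap following $T_j$ is *ordinary* and has *type* $j\bmod L$. The gap following an extra jump has type $L$, written $*$. Types cycle through $0,\dots,L-1$, with an occasional $*$ between $L-1$ and $0$. A gap of type $\tau$ has length within $2$ of $\ell_\tau$, and so lies in $[A,A+W]$.

Let $Y$ be the right-continuous function that changes sign at every jump and has $Y(0)=1$. Put $X(t)=Y(t+U)$, where $U$ is independent and uniform on $[0,M\Lambda)$.

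Given $\beta$ and $U$, the value $X(t)$ depends on at most one $\eta_j$, and hence on at most one view. The local laws therefore define $\mathbb E X(s)X(t)$, whether or not all views have a joint law. By shift invariance it depends only on $|t-s|$. We call it $\kappa(t-s)$ and put $d=(1-\kappa)/2$.

Let $\lambda=(ML+\frac12)/(M\Lambda)$ be the density of jumps. Define probability measures $\mu_r$ by

$$\mu_r(E)=\frac{\mathbb E\,\#\{\text{jumps in frame }0\text{ whose distance to the }r\text{-th next jump lies in }E\}}{ML+\frac12}.$$

Number all jumps consecutively. The indicator that a window contains an odd number of them is $(\sum_i(-1)^i)^2$, summed over the jumps in the window. Expand the square and average over the position of the window. This gives

$$d(t)=\lambda\Big(t+2\sum_{r\ge1}(-1)^r\int(t-s)_+\,d\mu_r(s)\Big),\qquad t\ge0.\tag{6}$$

Each term involves at most two views, so the calculation is valid under the local laws.

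> **Algorithm 1.** The kernel of a correspondence problem
>
> **Input:** an instance $\Pi$ and an integer $k\ge3$.
>
> 1. Form the polynomials $P_{\omega,J}$ and the variables $\xi_n$.
> 2. Compute $\mu_r$ for $r\le2M\Lambda/A$, using (5) and Lemma 3.2(b).
> 3. Compute $d$ on $[0,2M\Lambda]$ from (6).
>
> **Output:** $\kappa(t)=1-2d(|t|)$ for $|t|\le2M\Lambda$, and $0$ elsewhere.

## 4. Analysis of the Construction

**Theorem 4.1.** *Algorithm 1 outputs a rational spline $\kappa$ of degree at most three, with $1-\kappa(t)$ proportional to $|t|$ near $0$, such that:*

1. *$\kappa$ is positive definite, and its restriction to any $k$ points is hashable;*
2. *if $\Pi$ has no solution, $\kappa$ is hashable;*
3. *if $\Pi$ has a solution, $1-\kappa$ is not $\ell_1$.*

**Corollary 4.2.** *Each of (H), (C) and (L) is $\Pi^0_1$-complete for rational splines, and remains undecidable when positive definiteness is promised. No computable function of a non-hashable spline bounds the size of its smallest non-hashable point set.*

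*Proof.* The first assertion follows from the theorem and Lemma 3.1. For a fixed size, the existence of a non-hashable point set is a first-order statement about the real field, which Tarski's algorithm decides. A computable bound would therefore decide (H). □

The rest of this section proves Theorem 4.1.

**Shape of the Kernel:** If $t-s>2M\Lambda$, a whole frame $l$ lies between $s+U$ and $t+U$. Flipping $\beta_l$ reverses the sign of $X(s)X(t)$, so $\kappa(t-s)=0$.

The measure $\mu_r$ is supported in $[rA,\infty)$. Hence (6) is a finite sum on bounded intervals, and $d(t)=\lambda t$ on $[0,A]$. By (5), each $\mu_r$ is a mixture of the kind in Lemma 3.2(b). The function $t\mapsto\mathbb E(t-c_0-c_1U_1-c_2U_2)_+$ is continuous and piecewise cubic, with computable rational data. So the algorithm outputs exactly the kernel of Section 3.3, in the stated form.

**Hashability:** If $\Pi$ has no solution, Lemma 3.2(a) makes $X$ a genuine random function, and $h=X$ satisfies (1). This proves part 2.

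For any $\Pi$, given $\beta$ and $U$, the values of $X$ at $k$ points depend on at most $k$ views. Their local law hashes those points exactly.

**Positive Definiteness:** Condition on $\beta$, $U$, the run and the shares. Then $X(t)$ is a function of the $\nu-1$ edge bits of one view, defined on the hyperplane (4).

On this hyperplane, the characters $\chi_E=(-1)^{\sum_{e\in E}y(e)}$ of complementary edge sets agree up to sign. For each view, fix one set $E$ from each complementary pair, with $|E|\le(\nu-1)/2$. The chosen characters form a basis, in which we expand $X(t)$.

We claim that $\mathbb E\chi_E\chi_{E'}=\mathbf 1[E=E']$ under the local law of the corresponding views. The mean vanishes unless $E\triangle E'$ is a sum modulo 2 of edge sets of the imposed checks. For a single view, a nonempty sum is excluded by the choice of representatives. For two views, a nonempty sum contains at least $\nu-2$ edges that belong to one view and not the other. These would all lie in $E$, or all in $E'$, which is impossible because $\nu\ge4$.

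The conditional value of $\mathbb EX(s)X(t)$ is thus the inner product of two coefficient vectors. Averaging over the conditioning completes part 1.

**From an Embedding to a Gap Sequence:** For part 3 we first show that any $\ell_1$ embedding yields a formula like (6).

**Lemma 4.3.** *Let $d$ be even and continuous, with $d(t)=\lambda|t|$ for $|t|\le A$ and $\lambda>0$. If $d(x-y)$ is $\ell_1$, there is a stationary sequence $(G_i)_{i\in\mathbb Z}$ in $[A,\infty]$ such that (6) holds with $\mu_r$ replaced by the law of $S_r=G_1+\dots+G_r$.*

*Proof.* For an integer $q$, put $\delta=A/q$ and $H=q^2$. Write the metric on $\{0,\delta,\dots,H\delta\}$ as a positive combination of nontrivial cuts. Say that a cut *switches* at $i\in\{1,\dots,H\}$ if it separates $(i-1)\delta$ from $i\delta$. The cuts switching at $i$ have total weight $\lambda\delta$.

Since $d(q\delta)=q\lambda\delta$, no cut switches twice among $q$ consecutive indices. Successive switches are therefore at distance at least $A$ on the line.

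For each cut, list the distances between successive switches, append $\infty$, and repeat the list periodically. Choose a pair consisting of a cut and one of its switches, with probability proportional to the weight of the cut. The normalizing constant is $\lambda\delta H$. Reading the list from that switch gives a stationary sequence in $[A,\infty]$.

Let $t=c\delta$ with $c\le H$ an integer. Sum the parity identity that precedes (6) over all windows of $c$ consecutive integers, and over all cuts with their weights. The total is

$$\lambda H\Big(t+2\sum_{r\ge1}(-1)^r\,\mathbb E(t-S_r)_+\Big).$$

Each of the $H-c+1$ windows inside $\{1,\dots,H\}$ contributes $d(t)$. At most $2c$ other windows contribute, each at most $\lambda t$. After division by $H$, the desired formula holds with error $O(1/q)$ for bounded $t$.

Now take a weak subsequential limit in the compact space $[A,\infty]^{\mathbb Z}$. Only $r\le t/A$ contribute, and $(t-S_r)_+$ is bounded and jointly continuous for bounded $t$. The formula therefore holds exactly in the limit, for every $t$. □

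**Decoding the Gap Sequence:** Suppose that our $d$ is $\ell_1$. Let $G$ be given by Lemma 4.3, and let $\mu'_r$ be the law of $S_r$. We recover the variables in four steps.

*Step 1: run lengths.* Differentiating the two versions of (6) twice gives

$$\sum_r(-1)^r\mu'_r=\sum_r(-1)^r\mu_r\quad\text{on }(0,\infty).$$

Only $r=1$ contributes on $[A,2A)$, and $\mu_1$ has all its mass there. Hence $\mu_1'=\mu_1$. Every $G_i$ is thus within $2$ of a unique $\ell_\tau$, which defines its type.

For $r\le L$, both $\mu_r$ and $\mu_r'$ are now supported in $[rA,rA+rW]\subset[rA,(r+1)A)$. No other index charges this interval, so $\mu'_r=\mu_r$ for all $r\le L$.

The length of a run of $r\le L$ gaps is within $2L$ of the sum of its nominal lengths. By uniqueness of expansions in base $L+1$, different multisets of $r$ types have nominal sums at least $5L$ apart. The length of such a run therefore determines its multiset of types. Almost surely, only multisets from the construction occur in $G$.

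*Step 2: order of the types.* By Step 1, adjacent types are neighbors in a graph consisting of the cycle $0,\dots,L-1$ and a vertex $*$ joined to $L-1$ and $0$. Also, any $L$ consecutive types are distinct.

The sequence of types cannot stay in the triangle $\{L-1,*,0\}$, and it cannot turn back. If it enters $L-1$ from $L-2$, it must continue with $0,1$ or with $*,0,1$, because $0,*$ has no continuation. The other direction is symmetric. So the whole sequence follows the order of the construction, either forward or backward.

The backward event is shift invariant. Reversing $G$ on that event preserves stationarity and the laws of all $S_r$. We may therefore assume the forward order.

*Step 3: distances between jumps.* Condition on $G_1$ having type $0$. Number the ordinary gaps $0,1,2,\dots$ from there, and let $T'_j$ be the left endpoint of gap $j$. Suppose that $0<j<j'\le j+L-2$ and that neither index is divisible by $L$. We claim that

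$$T'_{j'}-T'_j\ \overset{\text{law}}{=}\ T_{j'+cL}-T_{j+cL},\qquad c\text{ uniform in }\{0,\dots,M-1\}.\tag{7}$$

Consider the runs whose ordinary types are exactly $j,\dots,j'-1$ modulo $L$, each occurring once. Such a run has fewer than $L$ gaps. It cannot begin or end with $*$, since $j,j'\not\equiv0$. These are therefore precisely the runs from a jump of residue $j$ to the next jump of residue $j'$. By Step 1 they are recognized by their length lying in a fixed set $E$.

Moving forward by $j$ ordinary gaps is a shift-equivariant bijection from gaps of type $0$ to gaps of type $j\bmod L$. By stationarity, the law of the left side of (7) is then the normalized restriction of $\sum_{r\le L}\mu'_r$ to $E$. By the definition of $\mu_r$, the law of the right side is the normalized restriction of $\sum_{r\le L}\mu_r$ to $E$. This proves (7).

*Step 4: moments.* For $n\ge0$, let $j_n=(N+2)n+1$ and define

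$$\xi'_{n,i}=T'_{j_n+i}-T'_{j_n}-(\bar T_{j_n+i}-\bar T_{j_n}),\qquad1\le i\le N.$$

In the construction, the same expression shifted by $cL$ equals $\xi_{n+2c,i}$. This is because $\eta_{j_n}=0$ and the last term of (5) is constant on a block. By (7), $\xi'$ has the local one-dimensional laws.

Any two indices used for times $n$ and $n+1$ satisfy the hypotheses of (7). The identity

$$2(a-a')(b-b')=(a-b')^2+(a'-b)^2-(a-b)^2-(a'-b')^2$$

then shows that $\xi'$ also has the local second moments at equal and adjacent times. In the construction, this identity involves only two variables, so it is valid under the local laws.

By Lemma 3.2(c), $\Pi$ has no solution. This proves part 3 and completes the proof of Theorem 4.1. □

## 5. Radial Kernels in Every Dimension

For $2\le p<\infty$, let $\gamma_p$ be the first coordinate of a uniform unit vector in $\mathbb R^p$. Let $\gamma_\infty$ be a standard Gaussian, and read $\mathbb R^\infty$ as $\ell_2$. A *line metric* is an even Lipschitz function $d$ for which $d(s-t)$ is $\ell_1$ on $\mathbb R$. We write $O(r^\infty)$ for a quantity that is $O(r^K)$ for every $K$ as $r\to0$.

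**Theorem 5.1.** *Let $2\le p\le\infty$, and let $F(0)=0$ and $F(r)=cr+O(r^\infty)$. Then $F(\|x-y\|)$ is $\ell_1$ on $\mathbb R^p$ if and only if*

$$F(r)=\mathbb E\,d(r\gamma_p)\quad\text{for all }r\ge0\tag{8}$$

*for some line metric $d$. At most one even Lipschitz function $d$ satisfies (8).*

*Proof.* Sufficiency follows by averaging $d(\langle v,x-y\rangle)$ over a uniform unit vector $v$. For $p=\infty$, take $v$ standard Gaussian in the span of the given finite point set.

For uniqueness, suppose that $\mathbb E\,g(r\gamma_p)=0$ for all $r$, with $g$ even and Lipschitz. Randomizing $r$ gives $\mathbb E\,g(r\gamma_\infty)=0$. Uniqueness of the Laplace transform in the variable $t^2$ then gives $g=0$.

We prove necessity first for finite $p$. Constants $C$ depend only on $p$.

*Step 1: cuts.* Subadditivity gives $F(r)\le cr$. A metric space whose finite subsets embed in $\ell_1$ embeds isometrically in an $L_1$ space [2]. Our embedding is continuous with separable range, so it has a jointly measurable version over a $\sigma$-finite space. Its level sets give a $\sigma$-finite measure $\rho$ on a jointly measurable family of functions $f:\mathbb R^p\to\{0,1\}$, with

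$$\int|f(x)-f(y)|\,d\rho(f)=F(\|x-y\|)\quad\text{for all }x,y.\tag{9}$$

Let $w$ be a positive continuous probability density. Fatou's lemma, applied to difference quotients in the $p$ coordinate directions, gives

$$\int\!\!\int w\,d|Df|\,d\rho(f)\le pc.\tag{10}$$

Thus almost every $f$ is the indicator of a set of locally finite perimeter.

*Step 2: cuts are locally close to half-spaces.* Let $\Delta(r)=\sup_{s\le2r}|F(s)-cs|$, which is $O(r^\infty)$. Fix a ball $B$ of radius $r$. If $y$ lies on a segment $[x,x']\subset B$, then (9) gives

$$\rho\{f(x)=f(x')\ne f(y)\}\le\tfrac32\Delta(r).\tag{11}$$

Take two subsets of $B$, with at most $p+2$ points in total, whose convex hulls meet. A common point is reached from either subset by successive convex combinations of two points. If $f$ is $0$ on one subset and $1$ on the other, one of these steps gives the event in (11). The set of such $f$ has measure at most $C\Delta(r)$.

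Kirchberger's theorem [19] states that two finite sets in $\mathbb R^p$ can be strictly separated by a hyperplane if this holds for every choice of at most $p+2$ of their points. Hence, for any $H$ points of $B$, the functions that agree with no half-space on those points have measure at most $CH^{p+2}\Delta(r)$.

Let $\operatorname{err}(f,B)$ be the least fraction of $B$ on which $f$ differs from a half-space. For fixed $f$, the disagreement sets have VC dimension at most $p+1$. By the $\varepsilon$-net theorem [17], a uniform sample of $\lceil C\varepsilon^{-2}\rceil$ points meets all such sets of relative measure above $\varepsilon$, with probability at least $1/2$. Fubini's theorem gives

$$\rho\{\operatorname{err}(f,B)>\varepsilon\}\le C\varepsilon^{-2(p+2)}\Delta(r).$$

Apply this with dyadic $r$ and $\varepsilon=r^K$, to the balls centered at points of $\frac r{2p}\mathbb Z^p$ of norm at most $1/r$. The bounds are summable for each $K$. By the Borel–Cantelli lemma, almost every $f$ satisfies

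$$\operatorname{err}(f,B(x,r))=O(r^\infty),\quad\text{uniformly for }x\text{ in bounded sets}.\tag{12}$$

*Step 3: cuts depend on one projection.* Write half-spaces as $\{\varphi>0\}$, with $\varphi$ affine and $\|\nabla\varphi\|=1$. We need a stability fact. Suppose $|\varphi(x)|\le r/2$, and the half-spaces of $\varphi$ and $\psi$ differ on at most a small fraction $\varepsilon$ of $B(x,r)$. Then

$$|\varphi-\psi|\le C\varepsilon^{1/p}r\quad\text{on }B(x,r).\tag{13}$$

Indeed, $|\psi|\le(4\varepsilon)^{1/p}r$ on the disc $\{\varphi=0\}\cap B(x,3r/4)$. Otherwise the half-spaces would differ on half of a ball of that radius. The disc has radius at least $r/2$, so $\psi=\pm\varphi+O(\varepsilon^{1/p}r)$ on $B(x,r)$. The minus sign is impossible for small $\varepsilon$.

Say that $f$ has *tangent* $\varphi$ at $x$ if $\varphi(x)=0$ and $f$ differs from $\mathbf 1[\varphi>0]$ on a fraction $o(1)$ of $B(x,r)$. Tangents are unique. By De Giorgi's theorem [12], $f$ has a tangent at $|Df|$-almost every point, and its gradient is the direction of $Df$ there.

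Fix an $f$ satisfying (12), and a point $x$ where it has tangent $\varphi$. Let $\varphi_{y,r}$ define an optimal half-space in $B(y,r)$. By (13), $\varphi_{x,r}-\varphi=o(r)$ on $B(x,r)$.

We may therefore apply (12) and (13) on $B(x,r/2)$ to get $\varphi_{x,r}-\varphi_{x,r/2}=O(r^\infty)$. Since these functions are affine, the estimate holds on any bounded set. Summing over dyadic scales gives $\varphi_{x,r}=\varphi+O(r^\infty)$ on bounded sets.

Now let $\varphi(y)=0$. Join $x$ to $y$ by $O(1/r)$ points $y_i$ on the segment, spaced at most $r/2$ apart. As long as $|\varphi_{y_i,r}(y_i)|\le r/4$, applying (13) on $B(y_i,r/2)$ gives

$$\varphi_{y_{i+1},r}-\varphi_{y_i,r}=O(r^\infty)$$

on bounded sets, uniformly in $i$. The accumulated error is still $O(r^\infty)$, and $\varphi(y_i)=0$. The condition therefore persists by induction when $r$ is small. It follows that $f$ has tangent $\varphi$ at $y$.

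Thus $\varphi$ is the tangent at every point of its hyperplane. By uniqueness, two tangent hyperplanes are equal or disjoint, so all are parallel. Hence $Df$ is parallel to one unit vector $u_f$, and $f(x)$ is almost everywhere a function of $\langle u_f,x\rangle$.

We can choose $u_f$ measurably by normalizing the first nonzero vector $\int f\,\nabla\zeta_i$, for a countable dense family of test functions $\zeta_i$. If there is none, $f$ is almost everywhere constant and any fixed unit vector will do.

*Step 4: averaging.* Let $w_R$ be the probability density proportional to $e^{-\|x\|/R}$, and define

$$d_R(s,t)=\int\!\!\int w_R(x)\,|f(x+su_f)-f(x+tu_f)|\,dx\,d\rho(f).$$

This is an $\ell_1$ pseudometric on $\mathbb R$. Step 3 gives $f(x+v)=f(x+\langle u_f,v\rangle u_f)$ for almost every $x$. Averaging (9) over $x$ and over the direction of $v$ gives $F(r)=\mathbb E\,d_R(0,r\gamma_p)$.

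The form of $w_R$ and (10) give

$$d_R(s+a,t+a)\le e^{|a|/R}d_R(s,t),\qquad d_R(0,t)\le pc\,|t|\,e^{|t|/R}.$$

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $R\to\infty$. The limit is translation invariant, Lipschitz and $\ell_1$. It is a line metric satisfying (8).

*Step 5: Hilbert space.* If $F$ is $\ell_1$ on $\ell_2$, we obtain a line metric $d_p$ for each finite $p$. By subadditivity, its Lipschitz constant is its right derivative at $0$. By (8) this equals $c/\mathbb E|\gamma_p|$, which is $O(\sqrt p)$.

A subsequence of the functions $d_p(t/\sqrt p)$ therefore converges locally uniformly to a line metric $d$. The variables $\sqrt p\,\gamma_p$ have second moment $1$ and converge in law to $\gamma_\infty$. Hence (8) passes to the limit. □

**Theorem 5.2.** *Fix $2\le p\le\infty$. For the output $\kappa$ of Algorithm 1, define*

$$\kappa_p(x,y)=\mathbb E\,\kappa(\|x-y\|\gamma_p).$$

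*Parts 1–3 of Theorem 4.1 hold for $\kappa_p$ on $\mathbb R^p$. In particular, (H), (C) and (L) are undecidable for positive definite radial kernels given in this form.*

*Proof.* On a finite set, $\kappa_p$ is an average of kernels $\kappa(\langle v,x-y\rangle)$. This gives parts 1 and 2.

The function $d=(1-\kappa)/2$ is bounded and Lipschitz, and equals $\lambda|t|$ for $|t|\le A$. Hence $F(r)=\mathbb E\,d(r\gamma_p)$ equals $\lambda r\,\mathbb E|\gamma_p|+O(r^\infty)$. If $F$ is $\ell_1$, the existence and uniqueness statements of Theorem 5.1 show that $d$ is a line metric. By Theorem 4.1, $\Pi$ then has no solution. □

**Isotropic Media:** For $p=3$ the radial profile is $r^{-1}\int_0^r\kappa$, a piecewise rational function with rational data. It is therefore undecidable whether such a function is the correlation of an isotropic two-phase medium in space.

**Hashing for Arbitrary Kernels:** Every finite subset of Hilbert space is the feature set of some positive definite kernel. The case $p=\infty$ thus says that no algorithm decides whether a proposed function of the distance $\|\phi(x)-\phi(y)\|$ is an attainable collision probability for all feature maps $\phi$.

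## 6. Limitations and Future Work

We have shown that the existence of an exact hash is undecidable for shift-invariant kernels on the line and for radial kernels in every dimension. The results have three limits.

First, exactness is essential. The uniform distance from a rational spline to the hashable shift-invariant kernels is computable, by the usual symmetrization argument (compare [32]). Linear programming finds the best error on a grid of mesh $\delta$ and length $R$, and this is a lower bound. Extend an optimal hash to a step function, tile the line with independent copies carrying random signs, and shift uniformly. This adds error $O_\kappa(\delta+1/R)$.

Second, our kernels are artificial. The theorems rule out a general test, but they do not decide the status of any kernel used in practice.

Third, the construction stores data in real jump positions, and the rigidity argument uses unbounded Euclidean space. We do not know whether hashability is decidable for finitely supported kernels on $\mathbb Z$, or for functions of the angle on the unit sphere of Hilbert space.
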